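# Uniform Stability of $m$-Power Regularization Beyond the Convex Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Audiffren and Kadri proved that least squares regression penalized by the $m$-th power of a reproducing kernel Hilbert space (RKHS) norm is uniformly stable when $m>1$. The exponents that they recommend satisfy $m\le1$, and there the solution can jump when one example is changed. We prove that for every $0<m\le1$ and every training set, all but a proportion $\delta$ of the regularization parameters give stability of order $1/(n\delta)$, against all changes of an example at once. The result holds in any dimension and for general convex losses. For least squares, the exceptional parameters can be fixed by the data distribution alone, at the price of a failure probability exponentially small in $n$. We also determine, for every $m>0$, the best uniform stability of any algorithm that solves the problem to accuracy $\varepsilon$, up to constants depending only on $m$. For fixed $\lambda$ and large $n$, it is of order $1/(n\varepsilon)$ if $m<1$, $1/n$ if $1\le m\le2$, and $1/(n\varepsilon^{1-2/m})$ if $m>2$. For $m<1$, a random choice of the regularization parameter attains this order and no deterministic algorithm does.

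## I. Introduction

A regularization term limits the size of the learned function, and it also limits the influence of each training example. The second effect is measured by uniform stability, which Bousquet and Elisseeff [3] established at rate $1/n$ for the squared RKHS norm. Uniform stability yields generalization bounds, recently freed of their extra logarithmic factor [4].

Other powers $\|f\|^m$ of the norm were studied statistically by Mendelson and Neeman [5] and by Steinwart, Hush and Scovel [6]. The work closest to ours is that of Audiffren and Kadri [1], [2] on $m$-power regularized least squares regression ($m$-RLSR). Theorem 2 of [1], with its appendix, gives stability of order $1/n$ for $1<m\le2$ and $n^{-1/(m-1)}$ for $m>2$. It does not cover the exponents $m\le1$ which that paper proposes as a way to avoid cross-validation.

General stability theorems do not fill this gap. Those of [7], [8], [9] need a uniformly convex penalty, and those for nonconvex problems [10], [11] assume that the objective grows away from its minimizers. Agarwal, Gonen and Hazan [12] and Suggala and Netrapalli [13] stabilize nonconvex minimization by a random linear perturbation of every coordinate, with bounds that grow with the dimension. We borrow their idea of trapping the perturbed solution between two values of a monotone function. What is new here is that the single parameter $\lambda$ does this for the whole infinite-dimensional solution. Trade-offs between stability and accuracy have been studied for convex optimization [14] and for statistical estimation [15].

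Our contributions are the following.

- We extend the stability theorem of [1] to $0<m\le1$ and to general convex losses, for all $\lambda$ outside a small set (Theorem 1).
- For least squares, we show that this set can be chosen independently of the sample and of its size (Theorem 2).
- We give an algorithm that solves the problem to any prescribed accuracy and is uniformly stable at rate $1/n$ for every $m>0$.
- We prove that, for the square and absolute losses, its stability is optimal among all algorithms, jointly in $n$, $\lambda$ and the accuracy (Theorem 3).

## II. Problem Overview

**Notation.** Let $\mathcal H$ be a separable RKHS on $\mathcal X$, with measurable kernel $k$, and write $k_x=k(x,\cdot)$. Let $c(y,t)$ be a measurable loss. We assume the following throughout.

**Hypothesis 1.** $k(x,x)\le1$ for all $x$.

**Hypothesis 2.** Each $c(y,\cdot)$ is convex and nonnegative, with $c(y,0)\le1$. For some $q\ge1$ and all $r>0$, it is Lipschitz on $[-r,r]$ with constant $\sigma(r)=q(1+r)^{q-1}$.

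This covers $|y-t|^q$ with $|y|\le1$, as well as the hinge and logistic losses with $q=1$. After rescaling, the setting of [1] is the square loss with $q=2$. We put $w(r)=r\sigma(r)$. The constants in $\lesssim$ and $\asymp$, and the constants denoted $c_0$, depend only on $m$ and $q$.

A training set $Z$ of size $n$ is identified with its empirical measure. We write $d(P,Q)=\sup_A|P(A)-Q(A)|$. Replacing or removing one example moves $Z$ by at most $1/n$ in this distance.

**$m$-power regularization.** For a probability measure $P$, let
$$L_P(f)=\mathbb E_P\,c(y,f(x)),\qquad J_{P,\lambda}(f)=L_P(f)+\lambda\|f\|^m .$$
The objective is coercive and weakly lower semicontinuous, so its set $M(P,\lambda)$ of global minimizers is nonempty. Comparison with $0$ shows that minimizers have norm at most $\lambda^{-1/m}$. For $\|f\|,\|f'\|\le r$, the hypotheses give
$$|c(y,f(x))-c(y,f'(x))|\le\sigma(r)\|f-f'\|. \tag{1}$$
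Hence $L_P-L_Q$ is $2\sigma(r)d(P,Q)$-Lipschitz on the ball of radius $r$.

If $-\xi\in\partial L_P(f)$ and $-\xi'\in\partial L_Q(f')$, adding the two subgradient inequalities gives
$$\langle\xi-\xi',f-f'\rangle\le(L_P-L_Q)(f')-(L_P-L_Q)(f). \tag{2}$$

**Stability and accuracy.** We use the usual extension of uniform stability to randomized algorithms [16]. Expectations below are over the randomness of the algorithm.

**Definition II.1.** An algorithm $Z\mapsto f_Z$ is *$\beta$-uniformly stable* if, for every $(x,y)$, the quantity $\mathbb E\,c(y,f_Z(x))$ is finite and changes by at most $\beta$ when one example of $Z$ is replaced. It is *$\varepsilon$-accurate* if $\mathbb E J_{Z,\lambda}(f_Z)\le\min J_{Z,\lambda}+\varepsilon$ for every $Z$.

Our upper bounds also hold for removal of an example, which is the convention of [1]. The lower bounds transfer to that convention with a factor $2$.

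## III. A Stable $m$-Power Regularization Algorithm

> **Algorithm 1.** Input: $Z$, $\lambda>0$, $m>0$, and $0<\varepsilon\le1$.
>
> 1. If $m<1$, or if $m=1$ and the loss is not the square loss: draw $U$ uniformly in $[0,1]$ and return the element of least norm of $M(Z,\lambda(1+\varepsilon)^U)$.
> 2. If $1<m\le2$, or if $m=1$ with the square loss: return the minimizer of $J_{Z,\lambda}$.
> 3. If $m>2$: put $r_0=(\varepsilon/\lambda)^{1/m}$ and return the minimizer of $L_Z(f)+\lambda\max\{\|f\|^m,\ r_0^{m-2}\|f\|^2\}$.

In each case the function minimized lies between $J_{Z,\lambda}$ and $J_{Z,\lambda}+\varepsilon$ on the ball of radius $\lambda^{-1/m}$, which contains all the minimizers involved. The output is therefore an $\varepsilon$-minimizer of $J_{Z,\lambda}$ for every draw of $U$. Case 3 is a version of the standard device of adding strong convexity [17].

**The ridge path.** To analyze case 1, let $g_P(\gamma)$ be the minimizer of $L_P(f)+\gamma\|f\|^2$, with $g_P(\infty)=0$. The following facts are standard.

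**Lemma III.1.** *For $\gamma,\gamma'\in(0,\infty]$:*

1. *$\|g_P(\gamma)\|\le(2\gamma)^{-1/2}$.*
2. *$\|g_P(\gamma)-g_P(\gamma')\|\le\sqrt2\,|\gamma^{-1/2}-\gamma'^{-1/2}|$.*
3. *If $L_P-L_Q$ is $\Delta$-Lipschitz on the ball of radius $(2\gamma)^{-1/2}$, then $\|g_P(\gamma)-g_Q(\gamma)\|\le\Delta/(2\gamma)$.*

*Proof.* For finite $\gamma$ and $g=g_P(\gamma)$, we have $-2\gamma g\in\partial L_P(g)$. Thus $1\ge L_P(0)\ge2\gamma\|g\|^2$, which is item 1. Item 3 follows from (2).

Let $\gamma<\gamma'<\infty$ and $g'=g_P(\gamma')$. By (2) with $Q=P$, we have $\gamma'\|g-g'\|^2\le(\gamma'-\gamma)\langle g,g-g'\rangle$. Therefore
$$\|g-g'\|\le(1-\gamma/\gamma')\|g\|\le2\big(1-\sqrt{\gamma/\gamma'}\big)(2\gamma)^{-1/2},$$
which is item 2. The case $\gamma'=\infty$ follows from item 1. ∎

**Reduction to one variable.** Theorem 1 of [1] places the least squares solution on the ridge path. We need a form of this fact for general losses and without uniqueness, which comes from the half-quadratic representation of a penalty [18]. For $0<m\le1$, define
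$$\rho_\lambda(\gamma)=\Big(\frac{m\lambda}{2\gamma}\Big)^{1/(2-m)},\qquad G_{P,\lambda}(\gamma)=\int_\gamma^\infty\big(\rho_\lambda(z)^2-\|g_P(z)\|^2\big)\,\mathrm dz .$$
The *ridge parameter* of $f\in M(P,\lambda)$ is $\gamma=\frac{m\lambda}2\|f\|^{m-2}$, with $\gamma=\infty$ if $f=0$. It satisfies $\|f\|=\rho_\lambda(\gamma)$ and $\gamma\ge\frac m2\lambda^{2/m}$.

**Proposition III.2.** *If $f\in M(P,\lambda)$ has ridge parameter $\gamma$, then $f=g_P(\gamma)$, and $\gamma$ minimizes $G_{P,\lambda}$ on $(0,\infty]$.*

*Proof.* The concave function $\Phi(z)=\min_f\,(L_P(f)+z\|f\|^2)$ has the continuous supergradient $\|g_P(z)\|^2$, which is therefore its derivative. Since $L_P(g_P(z))\le\Phi(z)\le L_P(0)$, it tends to $\Phi(\infty):=L_P(0)$. With $\Psi(z)=\int_z^\infty\rho_\lambda^2$, we get $G_{P,\lambda}=\Phi+\Psi-L_P(0)$.

For $r>0$, the function $z\mapsto zr^2+\Psi(z)$ is minimal where $\rho_\lambda(z)=r$. Its value there is $\frac m2\lambda r^m+\frac{2-m}2\lambda r^m=\lambda r^m$. Hence
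$$\Phi(z)+\Psi(z)\ge J_{P,\lambda}(g_P(z))\ge J_{P,\lambda}(f)\qquad\text{for all }z\in(0,\infty].$$
If $f\ne0$, we also have $J_{P,\lambda}(f)=L_P(f)+\gamma\|f\|^2+\Psi(\gamma)\ge\Phi(\gamma)+\Psi(\gamma)$. Equality must hold, which gives both claims. If $f=0$, then $J_{P,\lambda}(f)=\Phi(\infty)+\Psi(\infty)$. ∎

## IV. Stability Analysis

In this section $0<m\le1$. Fix $\lambda_0>0$ and put $R=\lambda_0^{-1/m}$. We give the window $[\lambda_0,e\lambda_0]$ the probability measure $\mathrm d\lambda/\lambda$. The largest effect of a perturbation of size $t$ is
$$\omega_P(\lambda,t)=\sup\{\|f-f'\|:\ f\in M(P,\lambda),\ f'\in M(Q,\lambda),\ d(P,Q)\le t\}.$$

**Theorem 1 (Stability for $0<m\le1$).** *Let $P$ be any training set, or any probability measure.*

*(a) For every $t>0$,*
$$\int_{\lambda_0}^{e\lambda_0}\omega_P(\lambda,t)\,\frac{\mathrm d\lambda}{\lambda}\lesssim R\,w(R)\,t .$$

*(b) For every $\delta\in(0,1]$, all $\lambda$ in the window outside a set of measure at most $\delta$ satisfy*
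$$\omega_P(\lambda,t)\lesssim\frac{R\,w(R)}{\delta}\,t\qquad\text{for all }t\ge0 .$$

The integral may be read as an upper integral, since the proof supplies a measurable majorant.

By (1), at a parameter as in (b), replacing any $j$ examples changes the loss at any test point by at most a constant times $w(R)^2j/(n\delta)$. The replacements may be chosen with knowledge of $\lambda$. For $j=1$, this is the classical bound $w(R)^2/n$ of the case $m=2$, divided by $\delta$.

The proof compares a change of the data with a change of $\lambda$. Put
$$\bar R=\frac{e^{1/m}R}{\sqrt m},\qquad\gamma_0=\frac1{2\bar R^2},\qquad\kappa=\frac{1-m}{2-m}\ge0 .$$
For $\lambda\ge\lambda_0/e$, all ridge parameters are at least $\gamma_0$. Let $\Delta(P,Q)$ be the Lipschitz constant of $L_P-L_Q$ on the ball of radius $\bar R$, and define the pseudometric
$$\eta(P,Q)=\frac{2\bar R}{\sqrt m}\,\Delta(P,Q)\lesssim w(R)\,d(P,Q).$$
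For $\lambda\ge\lambda_0/e$ and $\gamma\ge\gamma_0$, the definition of $\rho_\lambda$ gives $\gamma\rho_\lambda(\gamma)\ge\frac{\sqrt m}{2\bar R}(\gamma/\gamma_0)^\kappa$. By Lemma III.1,
$$\|g_P(\gamma)-g_Q(\gamma)\|\le\tfrac12\,\eta(P,Q)\,(\gamma_0/\gamma)^\kappa\,\rho_\lambda(\gamma). \tag{3}$$

**Lemma IV.1 (Interleaving).** *Let $\lambda\ge\lambda_0/e$ and $\log(\mu/\lambda)>\eta(P,Q)$. If $f\in M(P,\lambda)$ and $f'\in M(Q,\mu)$ have ridge parameters $\gamma$ and $\gamma'$, then $\gamma\le\gamma'$.*

*Proof.* Suppose that $\gamma'<\gamma$. Let $\|\cdot\|_2$ be the $L^2$ norm over $(\gamma',\gamma)$, for scalar or $\mathcal H$-valued functions. Proposition III.2 gives $G_{P,\lambda}(\gamma)\le G_{P,\lambda}(\gamma')$ and $G_{Q,\mu}(\gamma')\le G_{Q,\mu}(\gamma)$, that is,
$$\|g_P\|_2\le\|\rho_\lambda\|_2,\qquad\|\rho_\mu\|_2\le\|g_Q\|_2 .$$
Write $\eta=\eta(P,Q)$. By (3) and $\kappa\ge0$,
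$$(\mu/\lambda)^{1/(2-m)}\|\rho_\lambda\|_2=\|\rho_\mu\|_2\le\|g_P\|_2+\|g_Q-g_P\|_2\le(1+\eta/2)\|\rho_\lambda\|_2 .$$
This is impossible, because $0<\|\rho_\lambda\|_2<\infty$ and $(\mu/\lambda)^{1/(2-m)}>e^{\eta/2}$. ∎

*Proof of Theorem 1.* Let $\theta_0=\log\lambda_0$. For each $\theta\in[\theta_0-1,\theta_0+2]$, choose an element of $M(P,e^\theta)$. Let $\gamma(\theta)$ be its ridge parameter and put $s(\theta)=\gamma(\theta)^{-1/2}$. Then $0\le s\le\sqrt2\bar R$, and $s$ is nonincreasing by Lemma IV.1 with $Q=P$.

For $t>0$, put $h=Cw(R)t$, with $C$ so large that $d(P,Q)\le t$ implies $\eta(P,Q)<h$. If $h>1$, the bound $\omega_P\le2R\le2Rh$ suffices for both claims.

Let $h\le1$ and $\theta\in[\theta_0,\theta_0+1]$. Take $f\in M(P,e^\theta)$ and $f'\in M(Q,e^\theta)$ with $d(P,Q)\le t$. By Lemma IV.1, their ridge parameters $\gamma,\gamma'$ both lie in $[\gamma(\theta-h),\gamma(\theta+h)]$. Now
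$$\|f-f'\|\le\|g_P(\gamma)-g_P(\gamma')\|+\|g_P(\gamma')-g_Q(\gamma')\|,$$
and the last term is at most $\bar R^2\Delta(P,Q)\le\bar Rh$. Lemma III.1 gives
$$\omega_P(e^\theta,t)\le\sqrt2\,\big(s(\theta-h)-s(\theta+h)\big)+\bar Rh . \tag{4}$$
The integral of $s(\theta-h)-s(\theta+h)$ over $[\theta_0,\theta_0+1]$ telescopes and is at most $2h\sup s$. This proves (a).

For (b), extend $s$ by constants to $\mathbb R$ and let $\nu$ be the Stieltjes measure of $-s$. Its mass is at most $\sqrt2\bar R$. By the Hardy–Littlewood maximal inequality, outside a set of $\theta$ of length at most $\delta$,
$$\sup_{h>0}\frac{\nu([\theta-h,\theta+h])}{2h}\le\frac{3\nu(\mathbb R)}\delta .$$
Inserting this in (4) proves (b) for $t>0$. The case $t=0$ follows by monotonicity in $t$. ∎

**Corollary IV.2.** *In case 1, Algorithm 1 is $\beta$-uniformly stable with $\beta\lesssim w(\lambda^{-1/m})^2/(n\varepsilon)$. The same bound holds for the deterministic predictor $\bar f_Z=\mathbb E_Uf_Z$. Under any distribution, the risk of $\bar f_Z$ is at most the mean risk of $f_Z$.*

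*Proof.* The output is measurable in $U$, since its ridge parameter is monotone. Take $\lambda_0=\lambda$. The random parameter lies in the window and has density at most $1/\log(1+\varepsilon)$ with respect to its measure. Apply Theorem 1(a) with $t=1/n$, then (1). The claims on $\bar f_Z$ follow from Jensen's inequality. ∎

In Theorem 1(b) the exceptional set depends on the training set. For least squares it can be fixed before the sample is drawn. The unmodified $m$-RLSR is then stable outside an exponentially rare set of samples, a property of the kind considered by Kutin and Niyogi [19]. The case $m=1$ needs no exceptional set and is treated in Section V.

**Theorem 2 (A fixed regularization parameter).** *Consider the square loss, with $0<m<1$, $\lambda_0\le1$ and $\delta\in(0,1]$. For every distribution $P$ there is a subset $\mathcal E$ of the window, of measure at most $\delta$, with the following property. For every $n$, with probability at least*
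$$1-2\exp\Big(-\frac{c_0\,n\,\delta^2}{R^4\log^4(2R/\delta)}\Big)$$
*over $Z\sim P^n$, every $\lambda$ in the window outside $\mathcal E$ satisfies $\omega_Z(\lambda,1/n)\lesssim R^3/(n\delta)$. In particular, replacing or removing any example changes the loss at any test point by at most a constant times $R^4/(n\delta)$.*

The proof is in Appendix A.

## V. Optimality

Let $c(y,t)=|y-t|^q$ with $|y|\le1$ and $q\in\{1,2\}$. For a given kernel, take the infimum of those $\beta$ for which some $\varepsilon$-accurate algorithm is $\beta$-uniformly stable. Let $\beta^*(n,\lambda,\varepsilon)$ be the supremum of this quantity over all kernels satisfying Hypothesis 1.

**Theorem 3 (Best possible stability).** *Let $m>0$, $n\ge3$ and $0<\lambda,\varepsilon\le c_0$. Then*
$$\beta^*(n,\lambda,\varepsilon)\asymp\max_{r:\ \varepsilon\le\lambda r^m\le1}\ w(r)\min\Big\{1,\frac{w(r)}{nD(r)}\Big\}, \tag{5}$$
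*where $D(r)=\varepsilon$ if $m<1$ or $m=q=1$, and $D(r)=\lambda r^m$ otherwise. Algorithm 1 attains this order.*

*If $m<1$, there is a kernel for which every deterministic $\varepsilon$-accurate algorithm has $\beta\gtrsim w(\lambda^{-1/m})$, whatever the value of $n\ge3$.*

For $\varepsilon\le\lambda$ and large $n$, formula (5) gives the following orders for $n\beta^*$.

| Exponent | Square loss | Absolute loss |
|---|---|---|
| $0<m<1$ | $\lambda^{-4/m}/\varepsilon$ | $\lambda^{-2/m}/\varepsilon$ |
| $m=1$ | $\lambda^{-4}$ | $\lambda^{-2}/\varepsilon$ |
| $1<m\le2$ | $\lambda^{-4/m}$ | $\lambda^{-2/m}$ |
| $m>2$ | $\lambda^{-4/m}+\lambda^{-2/m}\varepsilon^{2/m-1}$ | $\lambda^{-2/m}\varepsilon^{2/m-1}$ |

For $1<m\le2$ the upper bound is the known strong convexity bound, and the new statement is that no accurate algorithm improves on it. For $m>2$, the inequality $\min\{1,x\}\le x^{1/(m-1)}$ shows that the right side of (5) never exceeds $(\sigma(\lambda^{-1/m})^m/(n\lambda))^{1/(m-1)}$, which is the order obtained in [1]. For each fixed $\varepsilon$ it decays as $1/n$.

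The last assertion of the theorem shows that the exceptional set in Theorem 1(b) cannot be removed. It is consistent with Corollary IV.2, because $\bar f_Z$ need not nearly minimize the nonconvex objective.

*Proof of the upper bound.* Put $R=\lambda^{-1/m}$. All outputs have norm at most $R$, so $\beta\le2w(R)$. In case 1, Corollary IV.2 then gives the term $r=R$ of (5). In the other cases, let $f,f'$ be the outputs on $Z,Z'$ with $d(Z,Z')\le1/n$, and put $h=f'-f$.

*The case $1<m\le2$.* Away from $0$, the Hessian of $\|f\|^m$ is at least $m(m-1)\|f\|^{m-2}$ times the identity. So the penalty is $m(m-1)R^{-2}$-strongly convex on the ball of radius $R$. By (2), $\|h\|\lesssim R^2\sigma(R)/n$, and (1) gives $\beta\lesssim w(R)^2/n$.

*The case $m=1$, $q=2$.* We may assume $f\ne0$, and we put $v=f/\|f\|$. Stationarity reads $\lambda v=2\,\mathbb E_Z[(y-f(x))k_x]$. Since $L_Z(f)\le1$, the Cauchy–Schwarz inequality gives $\lambda^2\langle v,h\rangle^2\le4\,\mathbb E_Zh(x)^2$.

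The vectors $h$ and $f'$ have the same component $h^\perp$ orthogonal to $v$. As $\|f'\|\le1/\lambda$, we get $\|f'\|-\langle v,f'\rangle\ge\lambda\|h^\perp\|^2/2$. Therefore
$$J_{Z,\lambda}(f')-J_{Z,\lambda}(f)=\mathbb E_Zh(x)^2+\lambda\big(\|f'\|-\langle v,f'\rangle\big)\ge\lambda^2\|h\|^2/4 .$$
With $Z'=Z$, this shows that the minimizer is unique. In general, optimality of $f'$ for $Z'$ bounds the left side by $2\sigma(R)\|h\|/n$. Hence $\beta\le8w(R)^2/n$.

*The case $m>2$.* The penalty is $\phi(\|f\|^2)$, where $\phi(z)=\lambda\max\{z^{m/2},r_0^{m-2}z\}$ is convex and increasing. Thus $-2af\in\partial L_Z(f)$ for some $a\in\partial\phi(\|f\|^2)$ with $a\ge\lambda\max\{\|f\|,r_0\}^{m-2}$. Define $a'$ likewise for $f'$. With $r=\max\{\|f\|,\|f'\|,r_0\}\in[r_0,R]$,
$$\langle2af-2a'f',f-f'\rangle=(a+a')\|h\|^2+(a-a')(\|f\|^2-\|f'\|^2)\ge\lambda r^{m-2}\|h\|^2 .$$
By (2), $\|h\|\le\min\{2r,\ 2\sigma(r)/(n\lambda r^{m-2})\}$. Multiplying by $\sigma(r)$ gives twice the term of (5) at this $r$. ∎

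The lower bounds are proved in Appendix B.

## VI. Conclusion

For $m\le1$, the effect of changing one example is controlled by a relative change of $\lambda$ of order $1/n$. This extends the stability of $m$-RLSR to nonconvex exponents for most regularization parameters, and it applies equally to support vector machines and logistic regression. Drawing $\lambda$ at random turns it into a worst-case guarantee that is optimal among all algorithms of the same accuracy.

The results of Section IV concern global minimizers and say nothing about local minima found by descent methods. The lower bounds are worst-case over kernels. We do not claim that the failure probability in Theorem 2 is optimal.

## Appendix A. Proof of Theorem 2

We discard the parameters near which the population problem has several minimizers or a nearly degenerate one. They are controlled by polynomial approximation, following the idea of Yomdin's quantitative Sard theorem [20].

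**The stationarity equation.** Let $S_Q=\mathbb E_Q\,k_x\otimes k_x$ and $b_Q=\mathbb E_Q\,yk_x$. Then $0\le S_Q\le1$ and $g_Q(\gamma)=(S_Q+\gamma)^{-1}b_Q$. For $b_Q\ne0$ and $\gamma=e^u$, put $v_Q=g_Q(\gamma)/\|g_Q(\gamma)\|$ and
$$\Lambda_Q(u)=\log\tfrac2m+u+(2-m)\log\|g_Q(e^u)\| .$$
Differentiating,
$$\Lambda_Q'(u)=1-(2-m)\langle v_Q,\gamma(S_Q+\gamma)^{-1}v_Q\rangle. \tag{6}$$

Suppose that a nonzero element of $M(Q,e^\theta)$ has ridge parameter $\gamma=e^u$. Then $\Lambda_Q(u)=\theta$. The derivative of $G_{Q,e^\theta}$ has the sign of $\Lambda_Q-\theta$, so Proposition III.2 also gives $\Lambda_Q'(u)\ge0$. The inner product in (6) is at least $\gamma/(1+\gamma)$, which forces $\gamma\le1/(1-m)$. For $\theta\ge\theta_0-1$, we thus have
$$u\in I=[\log\gamma_0,\,-\log(1-m)],\qquad|I|\lesssim\log(2R).$$
Put $a(u)=(\gamma_0e^{-u})^\kappa$, and note that now $\kappa>0$.

If $b_P=0$, then $M(P,\lambda)=\{0\}$ for all $\lambda$. In that case take $\mathcal E=\emptyset$ and $\zeta=\delta/20$, and skip the next step.

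**The exceptional set.** If $\pi_P$ is the spectral measure of $S_P$ at $b_P$, the inner product in (6) equals
$$\frac{\int\gamma(z+\gamma)^{-3}\,\mathrm d\pi_P(z)}{\int(z+\gamma)^{-2}\,\mathrm d\pi_P(z)} .$$
For complex $u$ with $|\operatorname{Im}u|<\pi/8$, we have $|\gamma|\le|z+\gamma|$ and $|\arg(z+\gamma)^{-2}|\le\pi/4$. The ratio is therefore analytic on this strip and bounded by $\sqrt2$. Consequently $\Lambda_P'/a$ is analytic, with modulus $\lesssim R$, within distance $3/8$ of $I$.

Divide $I$ into $O(\log(2R))$ intervals of length at most $1/4$. By Cauchy's estimates, on each of them $\Lambda_P'/a$ is within $\delta$ of a Taylor polynomial $p$ of degree $O(\log(2R/\delta))$. Let $N$ be the union over these intervals of the sets $\{|p|\le2\delta\}$. Then $N$ has at most $K$ connected components, where $1\le K\lesssim\log^2(2R/\delta)$, and
$$|\Lambda_P'|\le3\delta a\ \text{ on }N,\qquad|\Lambda_P'|>\delta a\ \text{ on }I\setminus N .$$
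So $\Lambda_P(N)$ is a union of at most $K$ intervals, of total length at most $3\delta/\kappa$.

Call $\theta\ge\theta_0-1$ a *tie* if $M(P,e^\theta)$ has more than one element. For each tie choose two ridge parameters $e^u<e^{u'}$. By Lemma IV.1, the intervals $(u,u')$ of distinct ties are disjoint, so at most one has $u'=\infty$. If $u'<\infty$ and $\theta\notin\Lambda_P(N)$, then $u,u'\notin N$, while Rolle's theorem gives a point of $N$ between them. Thus $(u,u')$ contains a whole component of $N$. There are therefore at most $K+1$ ties outside $\Lambda_P(N)$.

Put $\zeta=\delta/(20K)$. Let $\mathcal E$ consist of the $e^\theta$ in the window for which $\theta$ is within $2\zeta$ of $\Lambda_P(N)$ or of a tie. Its measure is at most $3\delta/\kappa+4\zeta(2K+1)\lesssim\delta$. Running the argument with a small constant multiple of $\delta$ makes this at most $\delta$.

**Stability near $P$.** Fix $e^\theta$ in the window outside $\mathcal E$. Let $\eta(P,Q),\eta(P,Q')\le\zeta$, and take $f\in M(Q,e^\theta)$ and $f'\in M(Q',e^\theta)$. We claim that
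$$\|f-f'\|\lesssim R\,\eta(Q,Q')/\delta. \tag{7}$$

On $[\theta-2\zeta,\theta+2\zeta]$ the minimizer for $P$ is unique. Its ridge parameter is continuous there, because $[\gamma_0,\infty]$ is compact, $g_P$ is continuous, and limits of minimizers are minimizers. So either this parameter is identically $\infty$, or its logarithm ranges over an interval $T\subset I\setminus N$.

In the first case Lemma IV.1 gives $f=f'=0$. In the second, it shows that the ridge parameters $e^u,e^{u'}$ of $f,f'$ satisfy $u,u'\in T$. Each point of $T$ comes from a minimizer for $P$. Hence at each such point $\Lambda_P'\ge\delta a$, and $\|g_P\|=\rho_\mu$ for some $\mu\ge\lambda_0/e$. By (3), for any two measures $Q_1,Q_2$,
$$\|g_{Q_1}-g_{Q_2}\|\le\tfrac12\,\eta(Q_1,Q_2)\,a\,\|g_P\|\qquad\text{on }T .$$
It follows that on $T$ we have $\|g_Q\|,\|g_{Q'}\|\ge\frac12\|g_P\|$, and
$$\|v_Q-v_P\|\le\zeta a,\qquad|\Lambda_Q-\Lambda_{Q'}|\le2\eta(Q,Q')\,a .$$

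Evaluating the gradient of $L_P-L_Q$ at opposite points of the ball shows that $2\bar R\|S_P-S_Q\|\le\Delta(P,Q)$. The resolvent identity then gives
$$\|\gamma(S_Q+\gamma)^{-1}-\gamma(S_P+\gamma)^{-1}\|\le\|S_P-S_Q\|/\gamma\le\zeta a/2 .$$
By (6), $|\Lambda_Q'-\Lambda_P'|\le5\zeta a$, so $\Lambda_Q'\ge\delta a/2$ on $T$. By symmetry assume $u\le u'$. Since $a$ decreases and $\Lambda_Q(u)=\theta=\Lambda_{Q'}(u')$,
$$\tfrac\delta2\,a(u')(u'-u)\le\Lambda_Q(u')-\Lambda_{Q'}(u')\le2\eta(Q,Q')\,a(u').$$
Thus $u'-u\le4\eta(Q,Q')/\delta$. Lemma III.1 gives $\|f-f'\|\le\bar R(u'-u)+\bar R\,\eta(Q,Q')$, which proves (7).

**Sampling.** We use Pinelis's inequality [21]: the mean of $n$ independent centered vectors of norm at most $B$ in a separable Hilbert space has norm at least $t$ with probability at most $2e^{-nt^2/(2B^2)}$. Since $R\ge1$,
$$\eta(P,Z)\lesssim R^2\big(\|S_Z-S_P\|_{\mathrm{HS}}^2+\|b_Z-b_P\|^2\big)^{1/2}.$$
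The vectors $(k_x\otimes k_x,\,yk_x)$ have norm at most $\sqrt2$. Hence $\eta(P,Z)\le\zeta/2$ with probability at least $1-2\exp(-c_0n\zeta^2/R^4)$.

We may assume that this bound is positive, so that $n\ge R^4\log2/(c_0\zeta^2)$. If $d(Z,Q)\le1/n$, then $\eta(Z,Q)\lesssim R^2/n$, and so $\eta(Z,Q)\le\zeta/2$ when $c_0$ is small. Applying (7) to $Z$ and $Q$, and then (1), completes the proof. ∎

## Appendix B. Lower Bounds in Theorem 3

We use the kernel $k(x,x')=xx'$ on $[-1,1]$, so that $f(x)=tx$ and $\|f\|=|t|$. Given a scale $r$, write $V=\lambda r^m$ and $\tau=t/r$. The loss at the test point $(x,y)=(1,0)$ is $r^q|\tau|^q$. If two training sets differ in $j$ examples, their expected losses at any test point differ by at most $j\beta$. We also use $1/\lceil z\rceil\ge\frac12\min\{1,1/z\}$.

**The cases $m<1$ and $m=q=1$.** The maximum in (5) is attained at $\lambda^{-1/m}$. Choose $r$ so that $V=1/10$. Then $r\ge1$ and $r^q\asymp w(\lambda^{-1/m})$. Let
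$$p=\min_{0<\tau\le1}\frac{\tau^q+\tau^m}{1-(1-\tau)^q}\le2 .$$
The minimum is attained at some $\tau_*>0$: the ratio tends to infinity at $0$ if $m<1$, and it is constant if $m=q=1$. Put
$$F_a(\tau)=p|1-\tau|^q+a|\tau|^q+|\tau|^m .$$
By the choice of $p$, the minimum of $F_1$ over $\mathbb R$ is $p=F_1(0)=F_1(\tau_*)$.

Let $n_1=\lfloor n/3\rfloor\ge n/5$ and $y_1=(pVn/n_1)^{1/q}\le1$. For $a\in[0,2]$, let $Z_a$ consist of

- $n_1$ copies of $(y_1/r,\ y_1)$,
- $n_1$ copies of $((aVn/n_1)^{1/q}/r,\ 0)$,
- $n-2n_1$ copies of $(0,0)$.

Its objective is $VF_a$. Let $0<\alpha\le1$. Comparing the output of an $\varepsilon$-accurate algorithm with $0$ and with $\tau_*$ respectively gives
$$\mathbb E|\tau|^q\le\frac{10\varepsilon}\alpha\ \text{ for the objective }VF_{1+\alpha},\qquad\mathbb E|\tau|^q\ge\tau_*^q-\frac{10\varepsilon}\alpha\ \text{ for }VF_{1-\alpha}. \tag{8}$$

Take $\alpha=40\varepsilon/\tau_*^q\le1$ and $j=\lceil2\alpha Vn/r^q\rceil\le n-2n_1$. In $Z_{1-\alpha}$, replace $j$ examples of the third group by $(x',0)$, where $x'\in(0,1]$ solves $j(x'r)^q=2\alpha Vn$. The objective becomes $VF_{1+\alpha}$. By (8), $j\beta\ge r^q\tau_*^q/2$. Hence $\beta\gtrsim r^q\min\{1,r^q/(n\varepsilon)\}$, as required.

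**Deterministic algorithms for $m<1$.** For every $a\in[0,2]$ we have $F_a(0)=p$ and $F_a(\tau)\ge p+|\tau|^m-4|\tau|$. Fix $\tau_1\in(0,\tau_*/2]$ with $8\tau_1\le\tau_1^m$. For small $\varepsilon$, no $\varepsilon$-minimizer of any $VF_a$ has $|\tau|\in[\tau_1/2,\tau_1]$.

By (8) with $\alpha=1$, the output has $|\tau|>\tau_1$ on $Z_0$ and $|\tau|<\tau_1/2$ on $Z_2$. Pass from $Z_0$ to $Z_2$ one example at a time. Every intermediate objective has the form $VF_a$ with $a\in[0,2]$, so at some step the output crosses the forbidden interval. At that step the loss at $(1,0)$ changes by at least $(r\tau_1)^q/2$.

**The remaining cases.** Now $m\ge1$ and $(m,q)\ne(1,1)$. Let $A$ be a large constant, and assume $\lambda,\varepsilon\le A^{-2}$. The expression maximized in (5) changes by a bounded factor when $r$ does. It is therefore enough to prove
$$\beta\gtrsim w(r)\min\{1,w(r)/(nV)\}\qquad\text{whenever }A\varepsilon\le V\le1/A. \tag{9}$$

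*Suppose that $r\ge1$ or $q=1$.* Then $w(r)\asymp r^q$ and $AV\le r^q$. Let $Z$ consist of $n$ copies of $(V^{1/q}/r,V^{1/q})$. Its objective is $V(|1-\tau|^q+|\tau|^m)$, whose right derivative at $0$ is negative. So its minimum is $V(1-b)$ for some $b=b(m,q)>0$. Since $|1-\tau|^q\ge1-q|\tau|$, accuracy gives $q\,\mathbb E|\tau|\ge b-1/A\ge b/2$. Hence $\mathbb E|\tau|^q\ge(b/(2q))^q$.

Replace $j=\lceil AnV/r^q\rceil\le n$ examples by $(x',0)$, where $x'\in(0,1]$ solves $j(x'r)^q=AnV$. The new objective is at least $AV|\tau|^q$, and its value at $0$ is at most $V$. Accuracy now gives $\mathbb E|\tau|^q\le2/A$. For large $A$ we obtain $j\beta\gtrsim r^q$, which is (9).

*Suppose that $r<1$ and $q=2$.* Then $w(r)\asymp r$ and $V\le r$. Let $Z$ consist of $n$ copies of $(0,0)$. Accuracy gives $\mathbb E|\tau|^m\le1/A$, so $|\mathbb E\tau|\le1/32$ for large $A$.

Replace $j=\lceil nV/r\rceil\le n$ examples by $(x',1)$, where $x'\in(0,1]$ solves $jx'r=nV$. Up to an additive constant, the objective becomes
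$$V\big(x'r\tau^2-2\tau+|\tau|^m\big).$$
This is at least $-2V\tau$ everywhere and at most $-V/4$ at $\tau=1/2$. Accuracy therefore gives $\mathbb E\tau\ge1/16$. The losses at the test points $(1,-1)$ and $(1,1)$ differ by $4r\tau$. Hence $2j\beta\ge r/8$, which is (9). ∎
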